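# Sharp Size Thresholds for Anomaly Detection in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The snapshots of a dynamic network differ in how many nodes and messages they contain, and an anomaly detector must separate these differences from changes in behavior. La Fond, Neville and Gallagher showed that size-consistent statistics do so in the limit where every snapshot has all $N$ nodes and unboundedly many messages. We determine how large the snapshots must be in their model, with no assumption on the underlying network. When past snapshots have at least $n\ge\sqrt{N\log N}$ nodes, three explicit conditions are necessary and sufficient for both error rates to vanish against all changes of a given size in total variation. Node sampling adds the single term $(N/n)^4/M$ to the squared detection radius, where $M$ is the number of past messages. A polynomial-time detector attains the thresholds.

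**Table I. Glossary of terms**

| Symbol | Meaning |
|---|---|
| $N,\ E,\ k$ | Number of possible nodes, set of node pairs, $k=\binom N2$ |
| $P,\ Q$ | Distributions on $E$ behind the past graphs and the test graph |
| $V_t,\ E_t$ | Nodes of graph $G_t$, and all pairs of those nodes |
| $T,\ n,\ m$ | Number of past graphs, and lower bounds on their node and message counts |
| $n_0,\ m_0$ | Node and message counts of the test graph $G_0$ |
| $\rho,\ M$ | $n/N$ and $Tm$ |
| $L,\ H$ | $\min(M,m_0)$ and $\max(M,m_0)$ |

## 1. Introduction

This paper concerns the task of deciding whether today's graph in a stream was produced by the same behavior as the earlier ones. In an e-mail network, for instance, both the active users and the number of messages change from day to day, and neither change should raise an alarm.

La Fond, Neville and Gallagher [1], extending [2], modeled this by sampling nodes and then messages from a hidden probability matrix. Their main theorems say that a test built on a *size-consistent* statistic has a false positive rate tending to its nominal level and a false negative rate tending to zero. The limit fixes the network and requires every graph to acquire all nodes and infinitely many messages. The false negative proof also needs the anomaly to change the chosen statistic.

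A quantitative theory faces an obstacle. Each graph is renormalized by the unknown mass of its own node set. When the network has hubs or very active pairs, these masses differ by orders of magnitude, so pooled past messages are a biased sample.

The contributions of this work are:

- We give a detector whose two error rates vanish uniformly over all networks and all anomalies of a given total variation. Each past graph may contain a vanishing fraction of the nodes and a bounded number of messages.
- We prove lower bounds for all detectors. They match when $n\ge\sqrt{N\log N}$, and for every $n\ge4$ when $m_0\ge M$.
- We show that the cost of node sampling is added to that of message sampling. For $n\ge N^{3/4}$ it does not raise the order of the number of messages needed.

## 2. Problem Definition and Data Model

We use the model of [1] for undirected graphs without loops. For nonempty $A\subseteq E$, let $P|_A$ be $P$ conditioned on $A$. If $P(A)=0$, take it to be uniform on $A$. Independently for $t=1,\dots,T$:

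- Choose $V_t$ uniformly among the node sets of size $n_t\ge n\ge4$.
- Draw $m_t\ge m\ge15$ independent messages from $P_t:=P|_{E_t}$.
- Record $V_t$ and the message counts as $G_t$.

The test graph $G_0$ is generated independently in the same way from $Q$, with sizes $n_0$ and $m_0$. Random sizes are covered by conditioning on them. Listing a graph's messages in random order recovers an independent sample.

**Problem definition:** Given $G_0,\dots,G_T$ and $0<\epsilon\le1/20$, with $P$ and $Q$ unknown, distinguish $Q=P$ from $d_{TV}(P,Q)\ge\epsilon$.

The error of a detector is its worst-case false positive rate plus its worst-case false negative rate. Let $\mathcal R$ be the smallest achievable error, for the worst choice of sizes $n_t\ge n$ and $m_t\ge m$.

Limits are taken along an arbitrary sequence of parameters, and $P$, $Q$ and the individual sizes may vary along it. We write "w.h.p." for "with probability tending to one", and $O_p,o_p$ for orders in probability.

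## 3. Properties of the Test

### 3.1 Size Consistency

**Definition.** Detection is *uniformly size consistent* if $\mathcal R\to0$.

Define
$$r^2=\frac1{M\rho^4}+r_0^2,\qquad r_0^2=\frac NL+\frac{N^2}{L\sqrt H},$$
and consider the conditions
$$\text{(i)}\ \ n_0/N\to1,\qquad\text{(ii)}\ \ (1-\rho^4)^T\to0,\qquad\text{(iii)}\ \ r/\epsilon\to0.$$

**Theorem 1 (False Positive and False Negative Rates Above the Threshold).** *Suppose that (i)–(iii) hold, and that*
$$\text{(iv)}\quad m_0\rho^2/(\epsilon^{-2}+\log N)\to\infty.$$
*Then $\mathcal R\to0$, and this is achieved in polynomial time.*

The proof occupies Sections 4.2 and 5. The limit in [1] is the special case where $N$ is fixed, $n=n_0=N$, and $m,m_0\to\infty$.

Condition (iv) follows from (iii) in two cases. If $n^2\ge N\log N$, then $m_0\rho^2\ge(m_0/N)\log N$. If $m_0\ge M$, then $m_0\rho^2\ge\sqrt{M\cdot M\rho^4}\gg\sqrt N/\epsilon^2$.

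### 3.2 Size Inconsistency

**Theorem 2 (Errors Below the Threshold).** *If $\mathcal R\to0$, then (i)–(iii) hold.*

*Proof.* Take $n_t=n$ and $m_t=m$. We use the Bretagnolle–Huber inequality [17]: the two error probabilities of a test between two laws sum to at least $\frac12e^{-\mathrm{KL}}$.

*Two active pairs.* Let $P$ and $Q$ put masses $(\frac12,\frac12)$ and $(\frac12+\epsilon,\frac12-\epsilon)$ on two disjoint pairs. A graph missing any of the four endpoints has the same law under both. Otherwise each message contributes at most $4\epsilon^2$ to the divergence. Comparing the alternative $(P,Q)$ with the nulls $(P,P)$ and $(Q,Q)$ gives
$$\mathcal R\ge\max\Big\{1-\frac{n_0}N,\ (1-\rho^4)^T,\ \tfrac12e^{-4\epsilon^2m_0},\ \tfrac12e^{-4\epsilon^2M\rho^4}\Big\}.$$
This proves (i) and (ii), and shows that $m_0\epsilon^2\to\infty$ and $M\rho^4\epsilon^2\to\infty$.

Suppose now that $\epsilon=O(r_0)$ along a subsequence. Since $L\epsilon^2\to\infty$, this forces $N\to\infty$. We may assume $M\ge N$: otherwise raise $m$ to $\lceil N/T\rceil$, which does not increase $\mathcal R$ and leaves $r_0^2\ge1/2$.

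*Priors.* We adapt the heavy-and-light construction of closeness testing [3, 6]. Put $\beta=\min(1/2,H/k)$ and $\zeta=10\epsilon$. Independently, each pair is heavy with probability $\beta$ and has weight $1/\beta$. Otherwise it is light and has weight 1.

Under the null, $P$ and $Q$ are both proportional to these weights. Under the alternative, on the side with $L$ messages (past or test), each light weight becomes $1\pm\zeta$ with an independent fair sign.

As $\beta k\to\infty$, the total weight is $(2-\beta+o_p(1))k$, and the signs change it by $O_p(\zeta\sqrt k)$. So under the alternative, w.h.p.,
$$d_{TV}(P,Q)\ge\zeta\Big(\frac{1-\beta}{2(2-\beta)}-o_p(1)\Big)\ge\epsilon.$$

*Removing the normalization.* On each side, give each pair a Poisson process whose rate is its weight. Generate $G_t$ by running the processes in $E_t$ together, each from where it last stopped, until the required number of points arrives. By the strong Markov property, this has the correct law.

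Let $\pi=\binom n2/k\ge\rho^2/2$. Let $d_e$ count the past graphs with $e\in E_t$, and put $\omega_e=1+d_e/(T\pi)$. All weights are at least $1/2$, so the past process of $e$ runs for at most $2/(k\pi)$ times a $\mathrm{Gamma}(md_e,1)$ variable. By Chernoff's bound, this exceeds $4M\omega_e/k$ with probability at most
$$2^{md_e}e^{-md_e-M\pi}\le e^{-M\pi}.$$
Since $M\pi\ge\frac12\sqrt{N\cdot M\rho^4}$, w.h.p. no pair exceeds its bound. By (i), the test processes w.h.p. run for time at most $8m_0/k$.

Thus, up to error $o(1)$, the graphs can be simulated from the node sets and the processes observed up to these times. In that experiment the counts are sufficient, and different pairs are independent given the node sets.

*Divergence of one pair.* Let $\tau\le8\omega_eL/k$ and $\tau'\le8\omega_eH/k$ be the observation times on the perturbed and unperturbed sides. We use the identity
$$\sum_{j\ge0}\frac{\mathrm{Poi}_\lambda(j)\,\mathrm{Poi}_{\lambda'}(j)}{\mathrm{Poi}_\eta(j)}=e^{(\lambda-\eta)(\lambda'-\eta)/\eta}.$$
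If $\beta=1/2$, reveal whether the pair is heavy. The divergence is then at most $\log\cosh(\tau\zeta^2)\le\beta\tau^2\zeta^4$.

Otherwise, $\eta=\tau/\beta$ and $\eta'=\tau'/\beta$ are at most $8\omega_e$. Bound the null law below by its heavy component and expand the exponential. This gives
$$\chi^2\le\frac{e^{\eta'}}\beta\sum_{j\ge2}\frac{\big(\mathbb E(\tau\pm\tau\zeta-\eta)^j-(\tau-\eta)^j\big)^2}{j!\,\eta^j}
\le\frac{e^{\eta'}}\beta\sum_{j\ge2}\frac{\big(\binom j2\tau^2\zeta^2\eta^{j-2}\big)^2}{j!\,\eta^j}
\le\beta\tau^2\zeta^4e^{\eta'+2\eta}.$$
The second step is Taylor's theorem, and the third uses $j(j-1)/4\le2^{j-2}$.

In both cases the divergence is at most $\beta\tau^2\zeta^4e^{24\omega_e}$. By (ii), eventually $T\pi\ge1/4$, so every fixed exponential moment of $\omega_e$ is bounded. Summing over pairs and averaging over node sets,
$$\mathrm{KL}=O(\beta L^2\epsilon^4/k)=O(\epsilon^4/r_0^4)=O(1).$$
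This contradicts $\mathcal R\to0$. $\square$

**Corollary (Sharp Threshold).** *If $n\ge\sqrt{N\log N}$ or $m_0\ge M$, detection is uniformly size consistent if and only if (i)–(iii) hold.*

For example, with $\epsilon$ fixed and $m_0=M$, condition (iii) reads $M\gg N^{4/3}+(N/n)^4$. The dominant cost changes at $n=N^{2/3}$.

## 4. Network Statistics

### 4.1 Conventional Statistics

**Graph summaries.** Mass Shift, Probabilistic Degree Distance and Triangle Probability [1] come with the limiting guarantees described above. Klusowski and Wu [15] give minimax rates for motif counts under node sampling, with the induced edges observed exactly.

**Closeness tests.** When $n=n_0=N$, our problem is closeness testing. Its optimal radius is $r_0$, by Chan et al. [4] for equal sample sizes and by Bhattacharya and Valiant [5] and Diakonikolas and Kane [6] for unequal ones. These tests need samples from $P$ itself. We adapt from [6] the use of an extra sample to downweight heavy cells.

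**Conditional samples.** The testers of [12, 13] choose their conditioning sets, at many sizes, and apply them to both distributions. Here the sets are imposed by the data. Rastogi et al. [11] test equality of comparison and ranking distributions, and Kleinberg et al. [14] study learning from conditional samples on restricted sets.

Our walk comes from Fotakis, Kalavasis and Tzamos [7], who combine such a chain with the coalescence method of Propp and Wilson [8] to obtain exact samples from comparisons. Our second statistic is a residual of the balance equations familiar from biased sampling [9] and choice models [10]. The new steps are covariance bounds for these objects that hold for every $P$, and a split of the anomaly between them that attains the radius $r$.

### 4.2 Proposed Statistics

Throughout this section assume (i)–(iv), together with
$$T\rho^4\to\infty,\qquad T\le m_0^2.\tag{1}$$
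Section 5 removes (1).

Put $\pi_t=|E_t|/k\ge\rho^2/2$ and $\nu_t=1/(T\pi_t)$. Sums over $t$ run from 1 to $T$. Define
$$c_f=\sum_{t:f\in E_t}\nu_t,\qquad U=\{f\in E_0:\tfrac12\le c_f\le2\},\qquad p=P|_U,\qquad q=Q|_U.$$
The variable $c_f$ has mean 1, and its independent summands are at most $2/(T\rho^2)$. By Chebyshev's inequality and (i), uniformly in $f$, $t$ and $V_t$,
$$\Pr(f\notin U\mid V_t)=o(1).\tag{2}$$

**Claim 1.** *Let $U'\subseteq U$ be any random sets with $\max_f\Pr(f\notin U')\to0$. Then $P(U),Q(U)\to1$ in probability. If $d_{TV}(P,Q)\ge\epsilon$, then w.h.p. $\sum_{f\in U'}|p_f-q_f|\ge\epsilon/2$.*

*Proof.* The first part is Markov's inequality. For the second, let
$$\mathcal D(A)=\sum_{e,f\in A}\big(P(e)Q(f)-P(f)Q(e)\big)_+.$$
Keeping only the terms with $P(e)>Q(e)$ and $P(f)\le Q(f)$ shows that $\mathcal D(E)\ge\epsilon$. By Markov's inequality, w.h.p. $\mathcal D(U')\ge\mathcal D(E)/2$. Finally,
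$$\mathcal D(U')\le\tfrac12\sum_{e,f\in U'}|p_eq_f-p_fq_e|\le\sum_{f\in U'}|p_f-q_f|.\qquad\square$$

Split the test messages that fall in $U$ into four batches of size $s=\lfloor m_0/8\rfloor$. W.h.p. there are enough of them, so we may treat the batches as independent samples from $q$. Take five disjoint batches of size $b=\lfloor m/5\rfloor\ge3$ from each past graph.

Let $Y_0$ be the empirical distribution of the first test batch, and put $y_t=\pi_t+Y_0(E_t)$. For every distribution $x$ on $U$,
$$\sum_t\nu_t\le2\rho^{-2},\qquad\sum_t\nu_tx(E_t)\le2,\qquad\sum_t\nu_ty_t\le3.\tag{3}$$

**Claim 2.** *W.h.p. $q(E_t)\le2y_t$ and $1/s\le y_t$ for all $t$. Moreover, $\sum_t\nu_t(Y_0(E_t)-q(E_t))^2/y_t=o_p(\epsilon^2)$.*

*Proof.* If $q(E_t)>2y_t$, then $q(E_t)>\rho^2$ and $Y_0(E_t)<q(E_t)/2$. By Chernoff's bound, this happens for some $t$ with probability at most $Te^{-s\rho^2/8}$, which vanishes by (1) and (iv). Condition (iv) also gives $1/s\le\pi_t$ eventually. On the resulting event, the sum has expectation at most $2\sum_t\nu_t/s=o(\epsilon^2)$. $\square$

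Both statistics are inner products of two independent copies $Z,Z'$ of a random vector. If $Z$ has mean $\mu$ and covariance $\Sigma$, then $\langle Z,Z'\rangle$ has mean $\|\mu\|^2$ and variance $\|\Sigma\|_F^2+2\mu^\top\Sigma\mu$, where $\|\cdot\|_F$ is the Frobenius norm. We apply this conditionally, in the form
$$\|\Sigma\|_F=o_p(\epsilon^2+\|\mu\|^2)\quad\Longrightarrow\quad\langle Z,Z'\rangle=\|\mu\|^2+o_p(\epsilon^2+\|\mu\|^2).\tag{4}$$

#### Snapshot Mass Distance

The first statistic compares the masses $p(E_t)$ and $q(E_t)$.

An *update* by graph $t$ takes an unused message $f$ of $G_t$, maps all of $E_t$ to $f$, and fixes every other pair. A *sweep* applies updates by graphs $1,\dots,T$ in order. Start at a pair in $E_1$ and perform $b$ sweeps, using the first batch of each graph. Let $X$ be the empirical distribution of the last $(b-2)T$ positions, and put
$$h_t=X(E_t\cap U)-X(U)Y_0(E_t).$$
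Construct $h_t'$ in the same way from the second batches, and define
$$\Theta_1=\sum_t\nu_th_th_t'/y_t.$$

**Claim 3.** *Apply $\ell$ updates by distinct graphs to a fixed set of $j$ pairs. Let $d_\ell+1$ be the expected size of the image, over both node sets and messages. For every $P$,*
$$\log(1+1/d_\ell)\ge\rho^4\ell/24-\rho^2\log j.$$

*Proof.* Suppose the current set has $i$ pairs, of which $J$ lie inside the next node set. Its size falls by at least $(J-1)_+$. Let $\varphi(v)=\mathbb E(J-1)_+$ for a uniform set of $v$ nodes. This function is nondecreasing.

After ordering the pairs, $(J-1)_+$ is a sum of indicators of the events "this pair and some earlier pair are both present". At most four nodes certify each event. Subsampling $n$ out of $v\ge n$ nodes therefore gives $\varphi(v)\le\varphi(n)\binom v4/\binom n4$.

Now include nodes independently with probability $\rho$, so that $v\sim\mathrm{Bin}(N,\rho)$ and $\mathbb E\binom v4\le n^4/24\le11\binom n4$. Decreasing events are positively correlated under a product measure [16], so $\Pr(J=0)\ge(1-\rho^2)^i$. Hence
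$$12\varphi(n)\ge i\rho^2-1+(1-\rho^2)^i=\rho^2\sum_{a=0}^{i-1}\big(1-(1-\rho^2)^a\big)\ge\frac{\rho^4}2g(i-1),$$
where $g(x)=x(x+1)/(1+\rho^2x)$. The last step uses $(1-\rho^2)^a\le1/(1+a\rho^2)$.

The function $g$ is increasing and convex, so Jensen's inequality gives $d_{\ell+1}\le d_\ell-\rho^4g(d_\ell)/24$. If $d_\ell>0$, it follows that
$$\frac{\rho^4\ell}{24}\le\int_{d_\ell}^{j-1}\frac{dx}{g(x)}=\int_{d_\ell}^{j-1}\Big(\frac1{x(x+1)}+\frac{\rho^2}{x+1}\Big)dx\le\log\Big(1+\frac1{d_\ell}\Big)+\rho^2\log j.\qquad\square$$

Let $\bar E=E_1\cup\dots\cup E_T$ and $\bar p=P|_{\bar E}$. Given the node sets, every update preserves the law $\bar p$. Norms and inner products of functions below are in $L^2(\bar p)$.

**Claim 4.** *W.h.p., $X$ is unchanged if the walk is started from $\bar p$ instead. For this stationary walk there is a function $\Gamma=o_p(\epsilon^2)$ of the node sets with the following property. If*
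$$\sum_t\langle\phi_t,\psi\rangle^2\le\|\psi\|^2\ \text{ for all }\psi,\qquad\sum_t\|\phi_t\|^2\le\rho^{-2},$$
*then, given the node sets, the covariance matrix of $(\int\phi_t\,dX)_t$ has Frobenius norm at most $\Gamma$.*

*Proof.* *Two sweeps merge $\bar E$.* Split the graphs into two halves. Except with probability $T(1-\rho^2/2)^{T/2}=o(1)$, every first-sweep message from the first half lies in some $E_t$ of the second half. In that case the first sweep maps $\bar E$ into the set of its second-half messages.

That set has at most $T$ elements and is independent of the first-half graphs. By Claim 3, the first half of the second sweep maps it to a single point w.h.p., since $\rho^2\log T=o(T\rho^4)$. This proves the first assertion.

By Markov's inequality, w.h.p. the node sets are *good*, meaning that two sweeps merge $\bar E$ with conditional probability at least $15/16$.

*Operator bounds.* Let $K_{ij}$ be the transition operator from time $i$ to time $j$, minus the projection onto constants. These operators are contractions, and $K_{ij}K_{jl}=K_{il}$. For good node sets, the operator of two sweeps has norm at most $1/8$ on $L^\infty$ and at most 2 on $L^1$. By interpolation, its norm on $L^2$ is at most $1/2$.

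Let $\Phi$ be the composed random map from time $i$ to time $j$, and let $\mathsf K$ be its transition matrix given the node sets. By stationarity,
$$1+\|K_{ij}\|_F^2=\sum_{e,f}\frac{\bar p_e\mathsf K(e,f)^2}{\bar p_f}\le\sum_f\max_e\mathsf K(e,f)\le\mathbb E\big[\,|\Phi(E)|\ \big|\ \text{node sets}\big].\tag{5}$$

*Summing over time.* Let $F$ be the operator with columns $\phi_t$, so that $\|F\|\le1$ and $\|F\|_F\le1/\rho$. The cross-covariance between times $i\le j$ is $F^*K_{ij}F$. Its Frobenius norm is at most
$$\gamma_{ij}=\min\big(\|K_{ij}\|_F,\ \|K_{ij}\|/\rho\big).$$
We may therefore take $\Gamma=2((b-2)T)^{-2}\sum_{i\le j}\gamma_{ij}$, summed over the recorded times.

Put $\ell_0=24\rho^{-2}\log k$. Let $\eta_\ell=1/\rho$ for $\ell\le\ell_0$, and otherwise let
$$\eta_\ell=\min\big\{1/\rho,\ (e^{\rho^4(\ell-\ell_0)/24}-1)^{-1/2}\big\}.$$
For a lag $\ell=j-i\le T$, the updates use distinct graphs, so (5) and Claim 3 give $\mathbb E\gamma_{ij}\le\eta_\ell$. For $\ell>T$ and good node sets,
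$$\gamma_{ij}\le2^{-\lfloor(\ell-T)/(3T)\rfloor}\gamma_{i,i+T},$$
because any $3T$ consecutive updates contain two full sweeps. As $\eta_\ell$ is nonincreasing, $T\eta_T\le\sum_\ell\eta_\ell$. Consequently
$$\mathbb E[\Gamma;\text{good}]=O\Big(\frac1M\sum_{\ell\ge0}\eta_\ell\Big)=O\Big(\frac{\rho^{-3}\log N+\rho^{-4}}M\Big)=O(r^2).$$
The last step uses $\rho^{-3}\log N\le\rho^{-4}+\log^4N$. $\square$

**Theorem 3.** *Let $D_1=\sum_t\nu_t|p(E_t)-q(E_t)|$. Then $\Theta_1\ge D_1^2/50-o_p(\epsilon^2)$. If $P=Q$, then $\Theta_1=o_p(\epsilon^2)$.*

*Proof.* Use stationary walks, and condition on the node sets and $Y_0$. Put
$$I=\{t:p(E_t)\le8y_t\},\qquad\tilde y_t=\max\big(y_t,\,p(E_t)/8\big),\qquad\phi_t=\sqrt{\nu_t/\tilde y_t}\,(1_{E_t\cap U}-g_t),$$
where $g_t=Y_0(E_t)1_U$ for $t\in I$ and $g_t=\tilde y_t$ otherwise.

We have $0\le g_t\le\tilde y_t$, $\bar p(E_t\cap U)\le8\tilde y_t$ and $\sum_t\nu_t\tilde y_t\le4$. By Cauchy–Schwarz and the bound $c_f\le2$ on $U$,
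$$\sum_t\langle\phi_t,\psi\rangle^2\le2\sum_t\nu_t\big(8\|\psi1_{E_t\cap U}\|^2+\tilde y_t\|\psi\|^2\big)\le40\|\psi\|^2.$$
Also $\sum_t\|\phi_t\|^2\le\sum_t\nu_t(8+\tilde y_t)\le40\rho^{-2}$. By Claim 4, (4) applies to $Z=(\int\phi_t\,dX)_t$.

Write $z=\bar p(U)$, which is at least $1/2$ w.h.p. The mean $\mu$ of $Z$ satisfies
$$\|\mu\|^2=z^2\chi+8(z-\tfrac18)^2B,\qquad\chi=\sum_{t\in I}\nu_t\frac{(p(E_t)-Y_0(E_t))^2}{y_t},\qquad B=\sum_{t\notin I}\nu_tp(E_t).$$

If $P=Q$, Claim 2 shows that w.h.p. $I$ contains every $t$, and that $\chi=o_p(\epsilon^2)$. Then $\Theta_1=\langle Z,Z'\rangle=o_p(\epsilon^2)$.

In general, fix $t\notin I$, and let $x,x'$ be the masses that the two walks give to $E_t\cap U$. Then
$$\frac{h_th_t'}{y_t}\ge\frac{xx'}{\tilde y_t}-x-x'=\frac{(x-\tilde y_t)(x'-\tilde y_t)}{\tilde y_t}-\tilde y_t.$$
So $\Theta_1\ge\langle Z,Z'\rangle-B/8$. Since $\|\mu\|^2\ge\chi/4+9B/8$, we obtain $\Theta_1\ge\|\mu\|^2/2-o_p(\epsilon^2)$.

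By (3), Claim 2 and Cauchy–Schwarz, $D_1\le\sqrt{3\chi}+B+o_p(\epsilon)$. As $B\le2$, we have $(\sqrt{3\chi}+B)^2\le6\chi+4B\le24\|\mu\|^2$, and the bound follows. $\square$

#### Balance Residual

The second statistic detects changes that leave the masses $p(E_t)$ nearly intact. For $f\in U$, put
$$u_f=1+\sum_{t:f\in E_t}\nu_ty_t/\pi_t,\qquad a_{tf}=1[f\in E_t,\ y_t\le8u_f\pi_t],\qquad A=\sum_{f\in U}u_f^2.$$
For each pair, the factor $a_{tf}$ discards the unusually heavy graphs that contain it.

Let $Y$ be the empirical distribution of the second test batch, and $\widehat P_t$ that of the third batch of $G_t$. Define
$$S_f=\sum_t\nu_ta_{tf}\big[Y(E_t)\widehat P_t(f)-Y(f)\widehat P_t(U)\big].$$
Construct $S'$ likewise from the next batches. Pool the last batches of all the graphs, which hold $H'=bT+s\asymp H$ messages, and let $C_f$ count $f$ in this pool. Define
$$\Theta_2=\sum_{f\in U}w_fS_fS_f',\qquad\frac1{w_f}=\frac{u_f^2}A+\frac{C_f}{H'}.$$

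**Claim 5.** *$A=O_p(N^2+\rho^{-4})$ and $\sum_fu_f^4=O_p(N^2+\rho^{-8})$.*

*Proof.* Let $c_{ef}=\sum_t1[e,f\in E_t]/(T\pi_t^2)$. By (1), its independent summands eventually lie in $[0,1]$. If $e$ and $f$ share $j$ nodes, its mean is at most $4\rho^{-j}$, so $\mathbb Ec_{ef}^i=O(\rho^{-ij})$ for $i=2,4$. For every $e$,
$$\sum_f\mathbb Ec_{ef}^i=O(N^2+N\rho^{-i}+\rho^{-2i})=O(N^2+\rho^{-2i}).$$
Now $u_f\le3+\sum_eY_0(e)c_{ef}$. Apply Jensen's inequality and take expectations on the event $Q(U)\ge1/2$. There the conditional mean of $Y_0(e)$ is $q_e\le2Q(e)$. $\square$

Given the node sets and $Y_0$, the mean of $S_f$ is $\Delta_f=x_f-\theta_fq_f$, where
$$x_f=\sum_t\nu_ta_{tf}q(E_t)P_t(f),\qquad\theta_f=\sum_t\nu_ta_{tf}P_t(U).$$
For $f\in E_t\cap U$ we have $p(E_t)P_t(f)=p_fP_t(U)$. Therefore
$$\Delta_f=\sum_t\nu_ta_{tf}\big(q(E_t)-p(E_t)\big)P_t(f)-\theta_f(q_f-p_f).\tag{6}$$

**Theorem 4.** *Let $D_2=\sum_f|\Delta_f|$. Then $\Theta_2\ge D_2^2/4-o_p(\epsilon^2)$. If $P=Q$, then $\Theta_2=o_p(\epsilon^2)$.*

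*Proof.* Condition on the node sets and $Y_0$, within the event of Claim 2.

*Covariance.* For a vector $\psi$, put $g_t(e,f)=a_{tf}\psi_f-a_{te}\psi_e$. With $e,f$ ranging over $E_t\cap U$,
$$\sum_f\psi_fS_f=\sum_t\nu_t\sum_{e,f}Y(e)\widehat P_t(f)g_t(e,f).$$
Split the variance by conditioning on $Y$. By Cauchy–Schwarz and $c_e\le2$, the conditional mean has variance at most
$$\frac2s\sum_t\nu_t\sum_{e,f}q_eP_t(f)g_t(e,f)^2.$$
The expected conditional variance is at most
$$\frac1b\sum_t\nu_t^2\sum_{e,f}\mathbb E[Y(E_t)Y(e)]\,P_t(f)g_t(e,f)^2.$$
Here $\mathbb E[Y(E_t)Y(e)]\le q_e(q(E_t)+1/s)\le3y_tq_e$, and
$$\nu_ty_tg_t(e,f)^2\le\frac{16}T\big(a_{tf}u_f\psi_f^2+a_{te}u_e\psi_e^2\big).$$
Writing $\kappa_f=u_f/M+1/m_0\le2u_f/L$, we conclude that
$$\mathrm{Cov}(S)\preceq O(1)\,\mathrm{diag}\big(\kappa_f(x_f+\theta_fq_f)\big).$$

Let $\lambda_f=\mathbb EC_f=b\sum_tP_t(f)+sq_f$. We have $x_f\le16u_fT^{-1}\sum_tP_t(f)$ and $\theta_fq_f\le2q_f$, so the smaller of the two is at most $16u_f\lambda_f/H'$. Hence
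$$x_f+\theta_fq_f\le32u_f\lambda_f/H'+|\Delta_f|.$$

Condition also on the pool. The vector $Z=(\sqrt{w_f}S_f)_f$ has mean $\mu$ with $\|\mu\|^2=\sum_fw_f\Delta_f^2$. The Frobenius norm is monotone on positive semidefinite matrices, and $w_f\kappa_f^2\le4A/L^2$. So the covariance $\Sigma$ of $Z$ satisfies
$$\|\Sigma\|_F=O\Big(\Omega+\frac{\sqrt A}L\|\mu\|\Big),\qquad\Omega^2=\sum_f(\kappa_fu_fw_f\lambda_f/H')^2.$$

*The weights.* Since $C_f$ is a sum of independent indicators, $\Pr(C_f=0)\le e^{-\lambda_f}$ and
$$\mathbb E[C_f^{-2};C_f\ge1]\le\mathbb E\frac6{(C_f+1)(C_f+2)}\le6\int_0^1(1-v)e^{-\lambda_f(1-v)}dv\le\frac6{\lambda_f^2}.$$
Thus $\mathbb E(w_f\lambda_f/H')^2\le6+A^2\lambda_f/(u_f^4H'^2)$. Averaging over the pool and using $\sum_f\lambda_f\le H'$,
$$\mathbb E\Omega^2=O\Big(\frac{\sum_fu_f^4}{M^2}+\frac A{m_0^2}+\frac{A^2}{L^2H}\Big).$$
Eventually $H\ge\rho^{-4}$. Claim 5 then shows that both $\Omega$ and $\sqrt A/L$ are $O_p(r^2+\rho^{-2}/m_0)$, which is $o_p(\epsilon^2)$ by (iii) and (iv). So (4) applies.

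If $P=Q$, then $\mu=0$ by (6). In general $\sum_f1/w_f\le2$, so $\|\mu\|^2\ge D_2^2/2$ by Cauchy–Schwarz. $\square$

## 5. Anomaly Detection Process

Under (1), the detector is as follows.

1. Compute $U$ and form the batches. If too few test messages lie in $U$, raise no flag.
2. Compute $\Theta_1$ and $\Theta_2$.
3. Flag $G_0$ if $\max(\Theta_1,\Theta_2)>\epsilon^2/20000$.

### 5.1 Error Analysis

*Proof of Theorem 1.* First assume (1). If $P=Q$, Theorems 3 and 4 show that w.h.p. no flag is raised.

Suppose $d_{TV}(P,Q)\ge\epsilon$. Let $U'$ consist of the pairs $f\in U$ with
$$\sum_{t:f\in E_t}\nu_tP_t(E\setminus U)\le\tfrac18.$$
By (2), this sum has mean $o(1)$ uniformly in $f$, so Claim 1 applies to $U'$.

By the definition of $u_f$, the graphs with $f\in E_t$ and $a_{tf}=0$ have total $\nu$-weight at most $1/8$. Hence $\theta_f\ge\frac12-\frac18-\frac18=\frac14$ on $U'$. Identity (6) now gives, w.h.p.,
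$$D_1+D_2\ge\sum_f\theta_f|p_f-q_f|\ge\epsilon/8.$$
One of $D_1,D_2$ is therefore at least $\epsilon/16$, and by Theorem 3 or 4 the flag is raised w.h.p. The sequences $P$, $Q$, $n_t$ and $m_t$ were arbitrary, so both conclusions are uniform.

It remains to remove (1). If $T\rho^4\to\infty$ but $T>m_0^2$, keep only $m_0^2$ past graphs. Then $T\rho^4=(m_0\rho^2)^2\gg\epsilon^{-2}$ and $r_0^2\le N/m_0+N^2/m_0^2=o(\epsilon^2)$, so all the hypotheses persist.

By passing to subsequences, the only remaining case is that $T\rho^4$ is bounded. Condition (ii) then forces $\rho\to1$, so $T$ is bounded and $m\asymp M$. Keep only the messages of $G_0$ and $G_1$ that lie in $E_0\cap E_1$, and apply Claim 1 with $U'=U=E_0\cap E_1$. W.h.p. at least half of each sample survives. The two conditional laws are equal under the null, and w.h.p. at distance at least $\epsilon/4$ under the alternative.

Regard the surviving past messages as $\lfloor m/30\rfloor\to\infty$ graphs with 15 messages each. Treat these graphs and the test graph as having all $N$ nodes. The case already proved applies, with $\rho=1$ and $\epsilon/4$. $\square$

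### 5.2 Complexity Analysis

Once the batches are formed, the walks take $O(M)$ steps. All other quantities are sums over graphs and pairs, so direct evaluation takes $O(TN^2+M+m_0)$ arithmetic operations.

## 6. Conclusions

The limiting guarantees of [1] can be replaced by necessary and sufficient size conditions. Against arbitrary anomalies, the test graph must contain almost all nodes. The past graphs need only show any four given nodes together with high probability, and the message counts must satisfy $r=o(\epsilon)$.

One range is not fully settled. When $n<\sqrt{N\log N}$ and $m_0<M$, our upper bound uses the extra condition (iv), and we do not know whether it is needed. We have not optimized the constants or evaluated the detector on data.
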